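# Observability of random Boolean control networks: One-step criteria and limit laws for the four types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four types of observability of Boolean control networks (BCNs) are known to be pairwise nonequivalent. We determine how often each type holds when there are $n\to\infty$ state nodes, $m\ge1$ input nodes and $q\ge1$ output nodes. First, let the transition map be uniformly random, and let no output value be taken on more than two thirds of the states. With probability tending to one, uniformly in $m$ and in the output map, each type is equivalent to a condition on single transitions. This gives formulas for all four probabilities. Second, fix $m$, and let the transition and output maps be uniformly random polynomial maps of degree at most $d$. The same criteria hold for every $d\ge2$, and the types have different limit laws, whereas they coincide for $d=1$. Finally, for fixed $m,q$ and a balanced output map, a uniformly random reversible BCN is observable under every input sequence with probability tending to $\max\{0,1-2^{m-q}\}$.

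## I. Introduction

In 1969, Kauffman [6] proposed randomly constructed Boolean networks as models of gene regulation. Between 2009 and 2013, four notions of observability were introduced for Boolean control networks (BCNs). They require that every initial state be determined by some input sequence (type I, [2]), that every two states be separated by some input sequence (type II, [3]), that one input sequence determine all states (type III, [4]), or that every infinite input sequence do so (type IV, [5]).

Zhang and Zhang [1] decided all four types by means of a pair graph. They proved IV ⇒ III ⇒ I ⇒ II, refuted the converses by examples with four states, and attributed the nonequivalence to nonlinearity. They also asked how to lower the cost of their algorithms, two of which are doubly exponential in $n$. For finite-state machines given by tables, the problems corresponding to types I and III are PSPACE-complete [7].

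These results leave three questions open. Is the difficulty typical? Do the types differ for most networks? How much nonlinearity does it take to separate them?

We show that, for almost all transition maps, each type is decided by inspecting one time step. This holds for any number of inputs and any output map whose classes contain at most two thirds of the states. We then show that degree two already separates the types. For fixed $m$ and uniformly random transition and output maps of degree at most $d$, where $d\ge2$, the probabilities are as follows, up to $o(1)$.

| Type | Probability |
|---|---|
| II | $1$ if $m\ge2$; at least $1-2^{-q-1}$ if $m=1$ |
| I | $\exp(-2^{\,n-2^mq})$ |
| III | $1-\big(1-\exp(-2^{\,n-q-1})\big)^{2^m}$ |
| IV | $\exp(-2^{\,n+m-q-1})$ |

Thus each additional input node halves the number of outputs needed for type I, while types III and IV need about $n$ outputs. For random reversible networks with fixed $m,q$ and a balanced output map, the first three types almost always hold. The fourth then has positive limiting probability exactly when $q>m$. This is a Boolean counterpart of the genericity theorem of Gauthier and Kupka [11] for smooth systems with more outputs than inputs.

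Pairwise separation in random automata has long been studied [8]. Bassino, David and Sportiello [9] showed that two states with identical outputs and successors are the typical obstruction to minimality of an accessible automaton. Theorem III.3 below is a version of that result for our model. Bounds on the number of observed nodes in special classes of Boolean networks are given in [10]. We know of no earlier limit laws for types I, III and IV, or for nonlinear networks of bounded degree. Counting repeated states along random trajectories follows Broder and Shamir [12], and the cycle counts in Section V are of the kind studied by Nica [13].

Section II states the one-step conditions. Section III treats uniformly random transition maps, Section IV polynomial networks, and Section V networks without collisions, including reversible ones. Section VI lists open problems.

## II. Preliminaries

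### A. Notations

- $N=2^n$, $M=2^m$ and $Q=2^q$, where $m,q\ge1$.
- $(K)_j=K(K-1)\cdots(K-j+1)$.
- Limits are taken as $n\to\infty$, and *w.h.p.* means with probability $1-o(1)$.

### B. Boolean control networks

A BCN is a system
$$x(t+1)=f(u(t),x(t)),\qquad y(t)=h(x(t)),$$
with $x\in\mathbb F_2^n$, $u\in\mathbb F_2^m$ and $y\in\mathbb F_2^q$. We write $xu$ for $f(u,x)$ and extend this notation to input words. A word *separates* two states if their output sequences, including the initial outputs, differ. It *determines* a state if it separates that state from all others. Types I–IV are as in the introduction; they are Definitions 4–7 of [1].

The nonempty fibres of $h$ are called *classes*. Two distinct states of one class are *mates*.

### C. Collisions and the pair graph

**Definition 1.** A *collision* $(u,\{x,y\})$ consists of an input $u$ and mates $x,y$ with $xu=yu$. An input $u$ is *safe at* $x$ if $x$ belongs to no collision with input $u$. Mates that collide under every input are *twins*. The *one-step conditions* are:

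- (C1) every state has a safe input;
- (C2) there are no twins;
- (C3) some input is safe at every state;
- (C4) every input is safe at every state.

Let $G$ be the non-diagonal part of the pair graph of [1]. Its vertices are the pairs of mates. It has an edge labelled $u$ from $\{x,y\}$ to $\{xu,yu\}$ whenever the latter is a vertex.

**Proposition II.1.** Types I, II, III, IV imply (C1), (C2), (C3), (C4), respectively. If $G$ has no cycle, the four converses hold.

*Proof.* Mates that collide under $u$ are separated by no word beginning with $u$. This gives the implications.

Suppose that $G$ has no cycle. Two states that have neither collided nor been separated trace a walk in $G$, and such walks have bounded length. So it suffices to avoid collisions for long enough. Under (C1), always choose an input that is safe at the current state of the trajectory to be determined. Under (C2), choose one under which the current pair does not collide. Under (C3), repeat the safe input. Under (C4), any inputs will do. ∎

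## III. Determining the observability of almost all BCNs

### A. The random model

In this section $h$ is any map whose class sizes $S_i$ satisfy
$$\rho:=\max_i S_i/N\le 2/3,$$
and $f$ is uniformly random. All error terms are uniform in $m$ and $h$. Put
$$p_i=1-(1-1/N)^{S_i-1}\le S_i/N,\qquad \pi(K)=\prod_i\frac{(K)_{S_i}}{K^{S_i}}.$$
A given input has no collision with probability $\pi(N)$.

We often reveal transitions one at a time. A revealed transition is a *repeat* if its value is a starting state or an earlier value. The next lemma allows slightly more general distributions.

**Lemma III.1.** Let the maps $f(u,\cdot)$ be independent, each uniform among all maps, among maps without collisions, or among permutations. Fix mates $x,y$ and an input $a$.

1. The probability that the BCN has no twins and no word separates $x,y$ is $O(n^6/N^3)$.
2. The probability that no power of $a$ separates $x,y$ is $O(n^2/N)$. It is $O(n^4/N^2)$ if $f(a,\cdot)$ has one of the last two distributions.

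*Proof.* After at most $n^2$ transitions have been revealed, a new one is uniform on a set of at least $N-n^2$ states. For large $n$ it falls into a prescribed class with probability at most $0.7$.

Let $A$ be the set of all inputs in part 1, and let $A=\{a\}$ in part 2. Explore the vertices of $G$ reachable from $\{x,y\}$ by inputs in $A$, treating one vertex and one input per step. Stop when outputs differ, when nothing is left to explore, or when $10n$ steps have revealed something new.

In each step that reveals something, the last value revealed must fall into a prescribed class to avoid separation. So $10n$ such steps pass without separation with probability at most $0.7^{10n}\le N^{-5}$. At most $20n$ transitions are revealed. Hence, for fixed $j$, at least $j$ repeats occur with probability $O((n^2/N)^j)$.

Suppose that the exploration is completed without separation. Let $V$ be the set of states in the explored vertices, and $V'$ the set of other states seen. The number of repeats is
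$$|A||V|-(|V|+|V'|-2).$$
Every state in $V'$ is the value of at least two revealed transitions. If there are no twins, every state in $V$ has a transition into $V$, so $2|V'|\le(M-1)|V|$. In part 1 there are therefore at least $(M-1)|V|/2+2\ge3$ repeats.

In part 2 there are $2-|V'|$ repeats. Here $|V'|\le1$, and $V'$ is empty if $a$ has no collision. ∎

### B. Determining the observability in [2]

**Theorem III.2.** W.h.p. the BCN is of type I if and only if (C1) holds. Both events have probability $e^{-\lambda}+o(1)$, where
$$\lambda=\sum_iS_ip_i^M.$$

*Proof.* Passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity, and that $M$ is constant or tends to infinity. Put $\eta=M\rho^{M-1}\le2$. If $M$ is constant and $\rho$ is bounded below, the largest class contributes $\Omega(N)$ to $\lambda$. Hence
$$\lambda\text{ bounded}\ \Longrightarrow\ (M\to\infty\text{ or }\rho\to0)\ \Longrightarrow\ \eta\to0.\tag{1}$$

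*Step 1: the probability of (C1).* Let $W$ count the states with no safe input, so that $\mathbb EW=\lambda$. If $M>2n$, then $\lambda\le N\rho^M\to0$ and (C1) holds w.h.p. Assume $M\le2n$. Classes of size one can be ignored.

Let $U_{i,u}$ count the states of class $i$ at which $u$ is unsafe. Given all these numbers, the corresponding sets are independent uniform subsets of their classes. Thus
$$\mu:=\mathbb E(W\mid U)=\sum_i\mu_i,\qquad \mu_i=S_i\prod_u\frac{U_{i,u}}{S_i}.$$

Given $U$, the indicators summed in $W$ are negatively related: one can condition any of them to equal one without increasing the others. Indeed, insert the state into each of its $M$ sets that misses it, and delete a uniformly chosen old member. For a sum of negatively related indicators, the total variation distance from the Poisson law with the same mean is at most the mean minus the variance [14, Corollary 2.C.2]. Therefore
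$$|\Pr(W=0\mid U)-e^{-\mu}|\le\mu-\operatorname{Var}(W\mid U)=\mu^2-\mathbb E((W)_2\mid U).\tag{2}$$

A given input is unsafe at two given states of class $i$ with probability
$$\beta_i=1-2(1-1/N)^{S_i-1}+(1-1/N)(1-2/N)^{S_i-2},$$
and $|\beta_i-p_i^2|\le2/N$. Also
$$\gamma_i:=\mathbb EU_{i,u}^2/S_i^2=\beta_i+(p_i-\beta_i)/S_i\in[\beta_i,\beta_i+1/N].$$
Put
$$\Delta=\sum_i\frac{MS_i^2}{N}\,(p_i^2+3/N)^{M-1}.$$
Different classes are independent. So the mean value theorem and $p_i^2+3/N\le4S_i/N$ give
$$\operatorname{Var}\mu=\sum_iS_i^2(\gamma_i^M-p_i^{2M})\le3\Delta,$$
$$\mathbb E\mu^2-\mathbb E(W)_2=\sum_i\big(S_i^2\gamma_i^M-S_i(S_i-1)\beta_i^M\big)\le3\Delta.$$

A class with $p_i^2\ge3M/N$ contributes at most $e\eta S_ip_i^M$ to $\Delta$. The other classes together contribute at most $M\rho N(3(M+1)/N)^{M-1}$. This equals $9\eta$ for $M=2$ and is $o(1)$ for $4\le M\le2n$. Hence $\Delta=O(\eta(1+\lambda))+o(1)$.

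If $\lambda\to\infty$, then $\operatorname{Var}W\le\lambda+3\Delta=O(\lambda)$. So (C1) fails w.h.p., and type I fails with it. If $\lambda$ is bounded, (1) and (2) give
$$|\Pr(W=0)-e^{-\lambda}|\le3\Delta+\sqrt{3\Delta}=o(1).$$
From now on $\lambda$ is bounded.

*Step 2: most states are determined by a constant input.* Fix $x$ and $u$, and put $x_t=xu^t$ and $T=20n$. W.h.p. the states $x_0,\dots,x_{2T}$ are distinct, and so are the words
$$h(x_{i+1})\cdots h(x_{i+T}),\qquad0\le i\le T.$$
Indeed, the failure probability is $O(T^2/N+T^2\rho^T)$.

Suppose that this event holds, and that $y\ne x$ has the same output sequence as $x$ under the constant input $u$. Put $y_t=yu^t$. For $i,j\le T$, either of the equalities $y_i=y_j$ and $y_i=x_j$ forces $i=j$. So the trajectory of $y$ visits distinct states outside $\{x_0,\dots,x_T\}$, either through time $T$ or until a time $t\le T$ with $y_t=x_t$.

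Fix $J\in\{0,3\}$. Condition only on distinct $x_0,\dots,x_T$ and on the event that $u$ maps no other state into $\{x_1,\dots,x_J\}$. That event has probability $e^{-J}+o(1)$. The transitions from the other states are then independent and uniform on $N-J$ states. With $\rho'=\rho N/(N-J)$, the expected number of trajectories as above is at most
$$N\rho'^{\,T}+\sum_{t>J}\rho'^{\,t}.$$
Hence some power of $u$ determines $x$ with probability at least
$$e^{-J}\Big(1-\frac{\rho^{J+1}}{1-\rho}\Big)-o(1).$$
Different inputs are independent. Using both values of $J$, the probability that no constant input determines $x$ is at most $\min\{3\rho+o(1),0.99\}^M$. By (1), this tends to zero.

*Step 3: the remaining states.* If $u$ is safe at $x$ and $w$ determines $xu$, then $uw$ determines $x$. Let $B$ consist of the states from which no path of safe inputs, possibly empty, leads to a state determined by a constant input. If $B$ is empty, the BCN is of type I. By Step 2, there is $\delta=o(1)$ such that $|B|\le\delta N$ w.h.p.

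Under (C1), the set $B$ has the following property: each of its states has a transition into it, and every input that leads out of it is unsafe. We show that w.h.p. no set $K$ with $1\le k=|K|\le\delta N$ has this property.

Designate one input at each state of $K$, in one of $M^k$ ways. Reveal the transitions from states outside $K$, and then those from $K$ in a fixed order. A designated transition enters $K$ with conditional probability $k/N$. Divide the other transitions $x\to xu$ from $K$ into three kinds.

1. The value lies in $K$, or equals $yu$ for a mate $y\notin K$ of $x$. This has conditional probability at most $\rho+k/N$.
2. The transition is not of kind 1, and its value equals that of an earlier transition from $K$ with input $u$. This has conditional probability at most $k/N$.
3. All others.

If $K$ has the property, each transition of kind 3 collides with a later transition of kind 2, and different transitions of kind 3 use different ones. So there are at least as many of kind 2 as of kind 3, and we may charge $\sqrt{k/N}$ to each transition of either kind. Summing over the assignments of kinds, the expected number of such sets is at most
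$$\sum_{1\le k\le\delta N}\binom Nk\Big(\frac{Mk}N\Big)^k(\rho+3\sqrt\delta)^{k(M-1)}
\le\sum_{k\ge1}\big(eM(\rho+3\sqrt\delta)^{M-1}\big)^k.$$
By (1), this tends to zero. ∎

### C. Determining the observability in [3]

**Theorem III.3.** With probability $1-O(n^6/N)$, the BCN is of type II if and only if (C2) holds. The probability of (C2) is $\pi(N^M)$.

*Proof.* Sum Lemma III.1(1) over all pairs. Condition (C2) says that the independent uniform vectors $(xu)_u$ are distinct within each class. ∎

### D. Determining the observability in [4]

For type III the error is relative, so the result is informative even when observability is very rare.

**Theorem III.4.** Given (C3), the BCN is of type III with probability $1-O(n^6/N)$. Hence
$$\Pr(\text{type III})=\big(1-O(n^6/N)\big)\big(1-(1-\pi(N))^M\big).$$

*Proof.* Fix inputs $a\ne b$ and condition on $a$ having no collision. If some power of an input separates two states, then its $N$th power does, because the successive partitions of the states stabilize within $N$ steps.

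By Lemma III.1(2), the expected number of pairs not separated by $a^N$ is $O(n^4)$. The word $a^N$ takes each of them to a pair of mates, independently of $f(b,\cdot)$. Each of these pairs escapes separation by $b^N$ with probability $O(n^2/N)$. So $a^Nb^N$ determines all states, except with probability at most $\varepsilon=O(n^6/N)$.

Number the inputs $1,\dots,M$ and write $\pi=\pi(N)$. Take for $a$ the first input without collisions. Take $b=a+1$, or $b=1$ if $a=M$. In the last case discard the condition on input $1$. Then
$$\Pr(\text{(C3) but not type III})\le\varepsilon\pi\Big(\sum_{a<M}(1-\pi)^{a-1}+(1-\pi)^{M-2}\Big)\le2\varepsilon\Pr(\text{C3}).\qquad∎$$

### E. Determining the observability in [5]

**Theorem III.5.** W.h.p. the BCN is of type IV if and only if (C4) holds. The probability of (C4) is $\pi(N)^M$.

*Proof.* Let $\Pi$ be the number of pairs of mates. Since $\pi(N)^M\le e^{-M\Pi/N}$, we may assume $M\Pi\le nN$. Then $\rho=O(\sqrt{n/N})$.

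The expected number of loops of $G$ is $2M\Pi/N^2=o(1)$, and the expected number of edges is $2M\Pi^2/N^2\le n^2$. Given an edge from $P$ to $P'\ne P$, the expected number of edges leaving $P'$ is at most $2M\Pi/N^2+\rho$. The last term covers the case in which one of the two required transitions is already known. So w.h.p. $G$ has no walk of length two, and Proposition II.1 applies. ∎

**Example III.6.** Let the outputs be $q$ of the state nodes, so that every class has size $S=2^{n-q}$.

- Type II holds w.h.p. for $m\ge2$, even if $q=1$.
- For fixed $m$, type I has probability $\exp(-2^{n-Mq})+o(1)$. For $q=1$, it holds w.h.p. if $M\ge0.75n$ and fails w.h.p. if $M\le0.74n$.
- We have $e^{-(S-1)}\le\pi(N)\le e^{-(S-1)/2}$. So, as $m\to\infty$, the threshold for type III is $n-q=\log_2m+O(1)$.
- One unmeasured node already bounds the probability of type IV by $e^{-M/2}$.

**Remark III.1.** The one-step conditions can be tested by sorting the transition table. The proofs also give tests for types I and III that never err, run in time polynomial in $MN$, and return an answer w.h.p. Answer "no" if the one-step condition fails. Answer "yes" if $B$ is empty (type I) or some word $a^Nb^N$ determines all states (type III).

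## IV. Pairwise nonequivalence in every degree at least two

If $f$ and $h$ are affine, the difference of two trajectories does not depend on the input, so the four types coincide. We now show that they separate in the next degree.

In this section $m$ is fixed. The coordinates of $f$ and $h$ are independent uniformly random polynomial functions over $\mathbb F_2$ of degree at most $d$, in $(u,x)$ and in $x$ respectively. For $d=n+m$ this is the uniform distribution on all BCNs. For $d=2$ a BCN is described by $O(n^2(n+q))$ bits.

**Theorem IV.1.** Fix $m\ge1$. Uniformly in $d\ge2$ and $q\ge1$, w.h.p. each type is equivalent to its one-step condition. Moreover, with $\nu=N/(2Q)$,
$$\Pr(\mathrm I)=e^{-N/Q^M}+o(1),\qquad\Pr(\mathrm{III})=1-(1-e^{-\nu})^M+o(1),\qquad\Pr(\mathrm{IV})=e^{-M\nu}+o(1).$$
Type II has probability $1-o(1)$ if $m\ge2$, and at least $1-1/(2Q)-o(1)$ if $m=1$.

### A. Quadratic independence

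Let $v(x)$ be the vector of all monomials of degree at most two, evaluated at $x$. For a set $Z$ of states, let $r_1(Z)$ be the rank of the vectors $(1,z)$ and $r_2(Z)$ the rank of the vectors $v(z)$, $z\in Z$. Call $Z$ *affinely independent* if $r_1(Z)=|Z|$, and *quadratically independent* if $r_2(Z)=|Z|$.

**Lemma IV.2.**

1. If $|Z|\le7$ or $|Z|-r_1(Z)\le3$, then $Z$ is quadratically independent. In particular, $r_2(Z)>r_1(Z)$ whenever $Z$ is affinely dependent.
2. A subspace of dimension $t$ contains at most $2^{1+\sqrt{2t}}$ of the vectors $v(x)$.

*Proof.* Suppose that $\sum_{z\in Y}v(z)=0$ for a nonempty $Y\subseteq Z$. The affine functions restricted to $Y$ form a self-orthogonal space, so $r_1(Y)\le|Y|/2$. Since also $|Y|\le2^{r_1(Y)-1}$, we get $|Y|\ge8$ and $|Y|-r_1(Y)\ge4$. This proves the first assertion. For the second, apply it to an affine basis of $Z$ together with one more point.

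Part 2 follows from the known fact that any $2^j$ points have $r_2\ge1+j+\binom j2$ [15]. ∎

We use the following principle. Suppose that values of $f$ and $h$ have been revealed only at states of a set $Z_0$. Adding to a coordinate of $f$ or $h$ a quadratic polynomial in $x$ that vanishes on $Z_0$ preserves the conditional distribution. So states whose vectors $v(z)$ are independent modulo the span of $v(Z_0)$ have independent uniform outputs and successors, with one prescribed input for each state.

For the same reason, if the vectors $v(x)+v(y)$ of some prescribed collisions have rank $t$ modulo that span, these collisions all occur with conditional probability at most $(NQ)^{-t}$.

Finally, states that are affinely independent modulo $Z_0$ have independent uniform successors under up to three distinct inputs at once. To see this, add products of an affine function of $u$ and an affine function of $x$.

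### B. Types I, III and IV

**Lemma IV.3.** If $q\ge n/(2M)$, then w.h.p. $G$ has no cycle.

*Proof.* Put $\ell=2^{6M}$. If $G$ has a cycle, it has a path with $\ell$ distinct vertices or a cycle of length at most $\ell$.

Given $f$, a possible path is specified by its first pair and its inputs, in $O(N^2)$ ways. By Lemma IV.2(1), distinct pairs have distinct vectors $v(x)+v(y)$. So the vectors along the path have rank at least $6M$. All its pairs are mates with probability at most $Q^{-6M}\le N^{-3}$.

There are $O(N^r)$ ways to prescribe a short cycle, with its transitions, on a set of states with $r_1=r$. Choose $r$ affinely independent states on it, and one prescribed transition from each. These transitions occur with probability $N^{-r}$. The outputs agree with probability at most $1/Q$. So the expected number of short cycles is $O(1/Q)$. ∎

**Lemma IV.4.** Condition (C1) has probability $e^{-N/Q^M}+o(1)$. For every set $A$ of inputs, the probability that no input in $A$ has a collision is $e^{-|A|\nu}+o(1)$.

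*Proof.* These probabilities increase with $q$. By monotonicity and passage to subsequences, we may assume that $N/Q^M$ is constant in the first assertion and that $\nu$ is constant in the second. In both cases $Q\to\infty$.

For the first assertion, a *star* is a set of collisions $(u,\{x,y_u\})$, one for each input $u$, with a common centre $x$. Condition (C1) says that no star exists. For the second assertion, a star is a single collision with input in $A$. Put $\lambda=N/Q^M$ or $\lambda=|A|\nu$, respectively.

Call a list of stars *generic* if all its centres and leaves are distinct and affinely independent. The collisions of a prescribed generic list occur independently, each with probability $1/(NQ)$. So the number $X_j$ of generic lists of length $j$ satisfies $\mathbb EX_j\to\lambda^j$.

*Claim.* For each $j\ge0$, the expected number of nongeneric lists of $j+1$ distinct stars whose first $j$ stars form a generic list is $o(1)$.

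We need one observation. Let some collisions form a forest on affinely independent states, with different inputs on adjacent edges. Then their equations for $f$ imply no other equation $f(u,x)=f(u,y)$ between distinct states of this set. Indeed, the linear monomials in the state variables show that an implied equation is the sum of the equations along the path from $x$ to $y$. The products of an input variable and a state variable then show that every edge of this path has input $u$. So the path is a single edge, and the equation is an old one.

Now condition on the occurrence of a generic list of length $j$, with state set $Z_0$. Let $Z$ be the state set of a possible next star. Put $s=r_1(Z_0\cup Z)-|Z_0|$, and let $t$ be the rank of its vectors $v(x)+v(y)$ modulo the span of $v(Z_0)$. For a given $s$ there are $O(N^s)$ possible stars. Since a star is connected,
$$t\ge r_2(Z_0\cup Z)-|Z_0|-1,$$
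and the last term can be omitted if $Z$ meets $Z_0$. A nongeneric extension falls into one of three cases.

1. $Z\not\subseteq Z_0$, and either $Z$ meets $Z_0$ or $Z_0\cup Z$ is affinely dependent. Lemma IV.2(1) gives $t\ge s$. It also gives $t\ge1$, because $Z_0$ together with any two states is quadratically independent. The contribution is $O(1/Q)$.
2. $Z$ is disjoint from $Z_0$ and $Z_0\cup Z$ is affinely independent, but two leaves coincide. Then $t=s-1\ge1$. By the observation, a second collision on the same leaf costs a further factor $1/N$. The contribution is $O(1/Q)$.
3. $Z\subseteq Z_0$. The new star contains a collision that is not in the old list. By the observation, the contribution is $O(1/N)$.

This proves the claim.

Let $W$ be the number of stars, and let $E_J$ be the event that every list of at most $J$ distinct stars is generic. On $E_J$ we have $X_j=(W)_j$ for $j\le J$. Off $E_J$, every generic list of length $j$ extends to a list counted in the claim, of length at most $j+J$. Hence $\mathbb E[X_j\mathbf 1_{E_J^c}]=o(1)$, including for $j=0$. The Bonferroni inequalities on $E_J$, followed by $J\to\infty$, give $\Pr(W=0)\to e^{-\lambda}$. ∎

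### C. Type II

Here $q$ may be as small as one, so trajectories must be followed for order $n$ steps.

**Lemma IV.5.** Fix states $x\ne y$ and inputs $a\ne b$. The probability that no word separates $x,y$, although $xa\ne ya$ or $xb\ne yb$, is at most $N^{-3+o(1)}$.

*Proof.* Put $T=3n$. Consider the tree of all prefixes of the four words $wa^T$ with $w\in\{a,b\}^2$. A node $z$ carries the pair $(xz,yz)$.

Accept the root and explore the tree breadth first. Accept a child if its two states are distinct, new, and independent together with all previously accepted states. Here independence is affine at depth one and quadratic at greater depths. Otherwise reject the child, and reveal no transitions from it.

By the principle above, the two states of each child are independent and uniform given the past. By Lemma IV.2(2), the child is rejected with conditional probability at most $\varepsilon=2^{O(\sqrt n)}/N$.

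If a leaf is accepted, inseparability imposes at least $T$ independent equations on $h$. These hold with probability at most $N^{-3}$. If no leaf is accepted, then either at least three nodes are rejected or both nodes of depth one are rejected. The former has probability $O((T\varepsilon)^3)$.

It remains to treat the latter event, which has probability $O(N^{-2})$. By symmetry assume $xa\ne ya$. The case $\{xa,ya\}=\{x,y\}$, with the other child also rejected, has probability $O(N^{-3})$.

Otherwise we may assume $xa\notin\{x,y,ya\}$. Put $x_t=xa^t$ and $y_t=ya^t$. By Lemma IV.2(1), the following holds for $t=1$:
$$v(x_t)\notin\operatorname{span}\{v(x_0),\dots,v(x_{t-1}),v(y_0),\dots,v(y_t)\}.$$
If it holds for $t$, then $x_{t+1}$ is uniform given the past and $y_{t+1}$. So it holds for $t+1$ except with probability $\varepsilon$. If it holds up to $T$, inseparability again imposes $T$ independent equations on $h$. This case therefore has probability $O(N^{-2}T\varepsilon+N^{-3})$. ∎

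*Proof of Theorem IV.1.* Lemma IV.4 gives the probabilities of (C1) and (C4), and that of (C3) by inclusion–exclusion. If $q\ge n/(2M)$, apply Lemma IV.3 and Proposition II.1. If $q<n/(2M)$, then w.h.p. (C1) fails, and with it (C3), (C4) and types I, III and IV.

Summing Lemma IV.5 over all $x,y,a,b$ shows that w.h.p. every inseparable pair consists of twins. The expected number of pairs of twins is at most $1/(2Q)$ if $m=1$. If $m\ge2$, the use of three inputs bounds it by $1/N$. ∎

**Example IV.6.** Fix $m\ge2$ and take quadratic BCNs. For $q=1$, almost all are of type II but not of type I. For $q=\lfloor n/2\rfloor$, almost all are of type I but not of type III. For $q=n$, the limiting proportion of type III but not of type IV is $1-(1-e^{-1/2})^M-e^{-M/2}$, which tends to one as $m$ grows.

## V. Observability of BCNs without collisions

In the preceding sections the typical obstructions were collisions. We now exclude them. A BCN is *reversible* if every $f(u,\cdot)$ is a permutation. The map $h$ is *balanced* if it has $Q$ classes of size $N/Q$.

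**Theorem V.1.** Fix $m,q\ge1$ and let $h$ be balanced. Let $f$ be uniform among the maps satisfying (C4), or uniform among the reversible maps. Then types I, II and III hold w.h.p., and
$$\Pr(\mathrm{IV})\longrightarrow\max\{0,\,1-2^{m-q}\}.$$

*Proof.* The first part of the proof of Theorem III.4 applies and gives type III, hence types I and II. Since there are no collisions, type IV holds exactly when $G$ has no cycle.

*Step 1: short cycles.* Label each transition $x\to xu$ by $(h(x),u)$, a letter of an alphabet of size $MQ$. A *circuit* is a closed walk through distinct states, taken up to rotation. Let $w$ range over the primitive cyclic words, that is, those which are not proper powers. Let $Y_{w,j}$ count the circuits labelled $w^j$.

Any finite family of the $Y_{w,j}$ converges to independent Poisson variables with means $Q^{-j|w|}/j$. To see this, compute the factorial moments. A prescription of $t$ distinct transitions has probability at most $(N-t)^{-t}$, and probability $(1+o(1))N^{-t}$ if its values are distinct. A circuit labelled $w^j$ has $j$ starting points for a fixed rotation of $w$. So disjoint circuits give the stated means. Distinct circuits that meet use more transitions than states and contribute $O(1/N)$.

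If $\sum_jjY_{w,j}\ge2$, then the same periodic sequence of labels can be read from two distinct states, so $G$ has a cycle. For the limiting Poisson variables, with $z=Q^{-|w|}$, this sum is at most one with probability
$$(1+z)\exp\Big(-\sum_{j\ge1}z^j/j\Big)=1-z^2.$$
Consider only circuits of length at most $K$, and let $K\to\infty$. This gives
$$\limsup\Pr(\mathrm{IV})\le\prod_w\big(1-Q^{-2|w|}\big).\tag{3}$$

The cyclotomic identity [16] states that $\prod_w(1-t^{|w|})=1-MQt$ for $0\le t<1/(MQ)$. By monotonicity the product vanishes for $1/(MQ)\le t<1$. So the right side of (3) equals $\max\{0,1-M/Q\}$. This settles $M\ge Q$. From now on $M/Q\le1/2$.

*Step 2: w.h.p. all cycles of $G$ arise from circuits.* Follow a cycle of $G$, twice if necessary, as a closed walk of ordered pairs. Reveal transitions as they are needed. A step is *idle* if it reveals nothing, and *fresh* if it reveals something but no repeat. The first step is not idle, nor is a step that follows a fresh one. So every run of idle steps follows a step with a repeat.

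Record the walk until it has made $5n$ fresh steps or at least three repeats. The record consists of the starting pair, the inputs of the non-idle steps and the positions of the repeats. After each step with a repeat, it also names the two states from which the next non-idle step starts, by their order of appearance. There are at most $N^2n^{O(1)}M^F$ records with $F$ fresh steps.

A record prescribes which transitions to reveal. Each fresh step must produce equal outputs, which has conditional probability at most $N/(Q(N-n^2))\le0.6/M$. Each repeat has conditional probability $O(n/N)$. So the expected number of realized records that reach either limit is at most
$$N^2n^{O(1)}\big(0.6^{5n}+N^{-3}\big)=o(1).$$

Hence w.h.p. every cycle of $G$ uses $t=O(n)$ transitions, with at most two repeats. It then uses at least $t$ states. Each of these states has a used outgoing transition, so it has exactly one. The two trajectories therefore run around circuits that are equal or disjoint.

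The two trajectories carry the same labels. So there is either a circuit labelled $w^j$ with $j\ge2$, or a pair of disjoint circuits labelled $w$, of length $O(n)$. The expected number of these with length greater than $K$ is at most
$$(1+o(1))\Big(\sum_{\ell\ge1}\ \sum_{j\ge2,\ j\ell>K}(MQ)^\ell Q^{-j\ell}+\sum_{\ell>K}(M/Q)^\ell\Big).$$
Both sums tend to zero as $K\to\infty$. So the bound (3) is the limit. ∎

Theorems III.4 and V.1 count observable networks in a range where they are exponentially rare.

**Corollary V.2.** Fix $m,q\ge1$ and let $h$ be balanced. The number of transition maps of type III is
$$(1+o(1))\,M\,\pi(N)\,N^{MN}.$$
If $q>m$, the number of type IV is
$$(1+o(1))\,(1-2^{m-q})\,\pi(N)^M\,N^{MN}.$$

## VI. Concluding remarks

In the random models of Sections III and IV, the four types of observability reduce to four ways of avoiding collisions. Their nonequivalence is typical, and degree two suffices to produce it. In the models of Section V, which have no collisions, the first three types almost always hold. The fourth is then governed by the difference $q-m$.

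These results concern typical networks and do not bound the worst-case complexity. Three problems remain open: the laws of Theorem IV.1 when $m$ grows with $n$, the asymptotic number of BCNs of type IV when $q\le m$, and the thresholds for Kauffman networks of bounded in-degree.
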